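\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\be}{\bm\varepsilon}
\newcommand{\bl}{\bm\lambda}
\newcommand{\Ds}{\varDelta^\star}
\newcommand{\usc}{\hat u^{\rm SC}}
\newcommand{\uf}{\hat u^{f}}

\begin{document}

\title{Exact Worst-Case Reliability of Neural Polar Decoding Under Mean-Squared Updates on Continuous Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the largest block-error rate (BLER) of a sequential neural polar decoder whose outputs may change within a separate mean-squared budget at each information position. The existing certificate for this class, due to Zhu, Xu and You, is a moment relaxation. For every atomless observation law, the exact worst case is expressed through a shortest path in the posterior decoding tree. On Gaussian and block-Rayleigh channels, it is strictly below the moment bound for every starting decoder and every nonzero budget vector. The two can differ in order. Fix a Gaussian channel and a polar code whose last source bit is unfrozen, and start from min-sum successive cancellation. A small budget $\varepsilon$ at each position after the last frozen bit permits excess BLER $\Theta(\varepsilon^{2/3})$, while the moment bound is $\Theta(\varepsilon^{1/3})$. The exact value involves the full posterior, so a computable version is also given. For $K$ information bits, a list of $L$ messages yields a bound from at most $KL$ predictor evaluations per frame. It never exceeds the moment bound. For atomless laws, it is within $\eta\ln(e/\eta)$ of the exact value, where $\eta$ is the probability that the list misses the message. The same construction tightens the shared-loss certificate for combinations of predictor implementations.
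\end{abstract}

\section{Introduction}
A bitwise neural polar decoder recovers a message one bit at a time. Each decision is the sign of a learned function of the channel output and the earlier decisions. Quantization and retraining change these functions, and the size of the change is conveniently measured in mean square on transmitted prefixes. The question is how much block-error rate (BLER) such a change can cost.

Zhu, Xu and You \cite[Prop.~3.2]{zhu} give an upper bound. They note that it is sharp for a moment relaxation, whose error patterns need not be realizable by a causal network. In effect, the relaxation lets an update inspect the transmitted message and disturb only the frames that were decoded correctly. An actual update sees only the observation. When it reverses an uncertain decision, it repairs some frames while spoiling others, and it spends its budget on both. Accounting for these effects leads to the exact answer.

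\subsection{Successive and List Decoding}
Successive cancellation (SC) is the basic decoder for polar codes \cite{arikan}. Its list version (SCL) follows $L$ paths at cost $\mathcal O(LN\log N)$ for length $N$ \cite{tal}. Min-sum path metrics measure the most likely continuation of a prefix \cite{trifonov}, and the positions after the last frozen bit admit simplified maximum-likelihood (ML) decoding \cite{zhang,hashemi}. Lists also provide approximate codeword posteriors \cite{yuan}. Here they provide rigorous bounds.

\subsection{Robustness and Certification of Decoders}
Quantized SC recursions are analyzed in \cite{hassani}, and adversarial perturbations of the input to a learned decoder in \cite{lei}. The closest work is \cite{zhu}, which introduces the update class and the Lagrangian form of certificate used below. It also gives a shared loss for combinations of implementations. A later paper by the same authors treats ordered-statistics decoding \cite{zhu2}. It compares two fixed decoders by conditioning on the event that exactly one is correct \cite[Eq.~(12)]{zhu2}. Our list certificate uses the same kind of conditioning for a whole class of decoders. Posterior weighting in error-rate estimation is older \cite{loeliger}.

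\subsection{Duality and Information Relaxation}
Lyapunov's convexity theorem is a standard route to strong duality under atomless laws \cite{chamon}. Bounding a control problem by giving the controller extra information is the method of information relaxation \cite{brown}. For one binary decision, margin arguments relate squared error to excess risk \cite{bartlett,audibert}, and \cite[Prop.~3.1]{zhu} gives a sharp form. We use these tools without claiming them. The new ingredients are the reduction of block errors to a priced tree, its stability under missing posterior mass, and the separation for polar codes.

\subsection{Contributions}
The results are as follows.
\begin{itemize}
\item For atomless observation laws, Theorem~\ref{thm_exact} gives the exact worst-case excess BLER over the update class of \cite{zhu}. No smaller bound holds for that class. On Gaussian and block-Rayleigh channels, the gain is strict for all nonzero budget vectors (Proposition~\ref{prop_strict}).
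\item For min-sum SC on a Gaussian channel, with equal budgets on the positions after the last frozen bit and none elsewhere, Theorem~\ref{thm_order} improves the order $\varepsilon^{1/3}$ to the optimal $\varepsilon^{2/3}$. It covers every fixed polar code that has such positions.
\item Theorem~\ref{thm_list} turns any list decoder into a certificate at least as tight as the moment bound. For atomless laws, its distance from the exact value is controlled by the list miss probability alone. When budgets are confined to positions after the last frozen bit, a beam of width $L$ gives a bound within a factor $1+1/L$ of the worst-case BLER (Proposition~\ref{prop_prune}).
\end{itemize}

\subsection{Paper Outline}
Section~\ref{sec_model} defines the update problem, and Section~\ref{sec_exact} solves it. Section~\ref{sec_list} develops list certificates. Section~\ref{sec_cost} treats their cost, and Section~\ref{sec_conclusion} states the conclusions and limitations. Longer arguments appear in the appendices.

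\subsection{Notation}
We write $[K]=\{1,\ldots,K\}$, $(x)_+=\max\{x,0\}$ and $\ind(\cdot)$ for an indicator. The first $i$ bits of a word $w$ form $w^i$. For a nonnegative measure $\mu$ on $\{0,1\}^K$ and a prefix $v$, the mass of all words extending $v$ is $\mu(v)$. The restriction of $\mu$ to a set $\cL$ is $\mu|_{\cL}$, and $\delta_u$ is the unit mass at $u$. An empty minimum is $+\infty$. All decoders and lists are measurable.

\section{Polar Decoding and Update Model}
\label{sec_model}
\subsection{System Model}
An $(N,K)$ polar code places a uniform message $U\in\{0,1\}^K$ in the unfrozen entries of a source vector and multiplies by the polar transform $\mathbf G_N$. Frozen entries are zero. We number the information positions $1,\ldots,K$ in decoding order and write $x(u)$ for the codeword of $u$. Let $t$ be the last frozen source index, with $t=0$ if there is none. The $k_0$ information positions before it form the \emph{head}. The other $K-k_0=N-t$ form the \emph{tail}.

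The observation $Y$ is the vector $\ell$ of channel log-likelihood ratios (LLRs). With antipodal unit-energy signaling in additive white Gaussian noise (AWGN) of variance $\sigma^2$, or in block-Rayleigh fading with known gain, the posterior is
\begin{equation}
\pi(u)=\Prb(U=u\mid Y)\propto e^{-\langle\ell,x(u)\rangle}.
\label{eq_post}
\end{equation}
On both channels, $Y$ is atomless and $\pi$ has full support. Results that mention neither a channel nor the polar structure hold for any joint law of a Euclidean observation $Y$ and $U\in\{0,1\}^K$.

A decoder $\hat u(Y)$ has BLER $1-\E\pi(\hat u)$. The smallest possible BLER is $P^{\rm ML}=1-\E\max_u\pi(u)$. Excess BLER is measured from a reference $\usc$ with BLER $P^{\rm SC}$. Any fixed decoder may serve as this reference.

\subsection{Predictor Banks and Budgets}
A bank $g$ consists of real functions $g_i(y,v)$ with $v\in\{0,1\}^{i-1}$. Its output $\hat u^g$ has $i$th bit $\ind(g_i\ge0)$, evaluated on its own earlier decisions. Its BLER is $P^g$. A bank $f$ with values in $[-1,1]$, called the \emph{center}, is fixed. For budgets $\be\ge\bm0$, a bank is admissible if
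\begin{equation}
\E\bigl[(g_i-f_i)^2(Y,U^{i-1})\bigr]\le\varepsilon_i,\qquad i\in[K].
\label{eq_budget}
\end{equation}
Put $I=\{i:\varepsilon_i>0\}$. The quantity to be determined is
\begin{equation}
\Ds(\be)=\sup_{g\text{ admissible}}\,(P^g-P^{\rm SC}).
\end{equation}

\subsection{The Moment Bound}
Let $A=\ind(\uf\ne U)$ and $S=\ind(\usc\ne U)$. With $f_i$ evaluated at $(Y,U^{i-1})$, Proposition~3.2 of \cite{zhu} states that $\Ds(\be)\le\varPhi(\be)$, where
\begin{equation}
\begin{aligned}
\varPhi(\be)&=\inf_{\bl\in\mathbb R_+^K}\{\bl^\top\be+\E Q_{\bl}\},\\
Q_{\bl}&=(1-S)\bigl[A+(1-A)(1-\min_i\lambda_if_i^2)_+\bigr].
\end{aligned}
\label{eq_moment}
\end{equation}

\section{Exact Sequential Reliability}
\label{sec_exact}
\subsection{The Priced Decoding Tree}
Fix an observation. Each prefix $v$ of length less than $K$ has a child $v^+$ selected by the center and another child $v^-$. A word $w$ \emph{flips} at position $i$ if $w^i=(w^{i-1})^-$. Let $\cF(w)$ be the set of these positions. Given prices $c(v)\ge0$ and a nonnegative measure $\mu$, define
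\begin{equation}
\begin{aligned}
T_c(w,\mu)&=\mu(w)+\sum_{i\in\cF(w)}c(w^{i-1})\mu(w^{i-1}),\\
V_c(\mu)&=\min_{w\in\{0,1\}^K}T_c(w,\mu).
\end{aligned}
\label{eq_tree}
\end{equation}
When $\mu=\pi$, the first term is the probability that $w$ is correct. The sum charges for steering the decoder to $w$. The minimum equals the root value of the recursion
\begin{equation}
R_\mu(v)=\min\{R_\mu(v^+),\ c(v)\mu(v)+R_\mu(v^-)\},
\label{eq_rec}
\end{equation}
with $R_\mu(w)=\mu(w)$ at the leaves. Always following the center shows that $0\le R_\mu(v)\le\mu(v)$.

\begin{proposition}[Properties of the tree value]
\label{prop_tree}
For any nonnegative prices:
\begin{enumerate}
\item[(i)] $V_c$ is nondecreasing, positively homogeneous and superadditive in $\mu$.
\item[(ii)] Some minimizing word flips only at prices below one, and at most $|\operatorname{supp}\mu|$ times.
\item[(iii)] $V_c(\delta_u)=\ind(\uf=u)\min\{1,\min_ic(u^{i-1})\}$.
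\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) holds for any minimum of linear forms with nonnegative coefficients. For (ii), resolve ties in \eqref{eq_rec} toward $v^+$. A flip at $v$ then implies $c(v)\mu(v)<R_\mu(v^+)\le\mu(v^+)$. Hence $c(v)<1$ and $\mu(v^+)>0$. The abandoned subtrees are disjoint, which bounds their number. For (iii), the word $\uf$ costs zero if $\uf\ne u$ and one otherwise. In the latter case, a word that first leaves $u$ at position $i$ costs exactly $c(u^{i-1})$.
\end{proof}

\subsection{The Worst Admissible Update}
For $\bl\in\mathbb R_+^I$ and $v\in\{0,1\}^{i-1}$, use the prices
\begin{equation}
c(v)=\begin{cases}\lambda_if_i(Y,v)^2,&i\in I,\\1,&i\notin I,\end{cases}
\label{eq_price}
\end{equation}
and write $V_{\bl}$ for $V_c$. Products $\bl^\top\be$ are then taken over $I$. By Proposition~\ref{prop_tree}(ii), unit prices remove all flips at positions with no budget.

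\begin{theorem}[Exact update reliability]
\label{thm_exact}
If the law of $Y$ is atomless, then for every center and all budgets,
\begin{equation}
\Ds(\be)=\min_{\bl\in\mathbb R_+^I}
\bigl\{\bl^\top\be+\E[\pi(\usc)-V_{\bl}(\pi)]\bigr\}.
\label{eq_exact}
\end{equation}
The value is unchanged if the updated predictors $g_i$, $i\in I$, must be one-hidden-layer rectified linear networks with biases and unrestricted width. For an arbitrary law, the right side remains an upper bound on $\Ds(\be)$.
\end{theorem}
\begin{proof}
Let $g$ be admissible and put $w=\hat u^g$. Conditioning on $Y$ writes the left side of \eqref{eq_budget} as
\begin{equation}
\E\sum_{v\in\{0,1\}^{i-1}}\pi(v)\,(g_i-f_i)^2(Y,v).
\label{eq_expand}
\end{equation}
If $i\in\cF(w)$, then $g_i$ and $f_i$ give different decisions at $w^{i-1}$. There $g_i\ne f_i$ and $(g_i-f_i)^2\ge f_i^2$. Keeping only the term $v=w^{i-1}$ gives
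\begin{equation}
b_i(w):=\E\bigl[\ind(i\in\cF(w))\,\pi(w^{i-1})f_i(Y,w^{i-1})^2\bigr]\le\varepsilon_i.
\label{eq_b}
\end{equation}
For $i\notin I$, it gives $\ind(i\in\cF(w))\pi(w^{i-1})=0$ almost surely. Therefore
\[
\E V_{\bl}(\pi)\le\E T_c(w,\pi)\le1-P^g+\bl^\top\be,
\]
which proves the upper bound. Appendix~\ref{app_dual} constructs admissible banks that approach it.
\end{proof}

The objective in \eqref{eq_exact} is convex in $\bl$. For $K=1$, with the posterior mean of $2U-1$ as center and reference, the integrand is $(|f_1|-\lambda f_1^2)_+$. This recovers the single-bit bound of \cite[Prop.~3.1]{zhu}.

\subsection{Comparison with the Moment Bound}
Revealing the message replaces $\pi$ by $\delta_U$. Let $\varPhi_\emptyset(\be)$ be the right side of \eqref{eq_exact} after this replacement. By Proposition~\ref{prop_tree}(iii), its integrand is
\begin{equation}
X^\emptyset_{\bl}=A-S+(1-A)\bigl(1-\min_{i\in I}\lambda_if_i^2\bigr)_+.
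\label{eq_genie}
\end{equation}
This is at most $Q_{\bl'}$ for every extension $\bl'$ of $\bl$ to $[K]$. Indeed, the comparison is immediate when $S=0$, and \eqref{eq_genie} is nonpositive when $S=1$. Superadditivity gives $\E[V_{\bl}(\delta_U)\mid Y]\le V_{\bl}(\pi)$. Thus
\begin{equation}
\Ds(\be)\le\varPhi_\emptyset(\be)\le\varPhi(\be).
\label{eq_chain}
\end{equation}
The second step only credits frames on which the reference fails. The first step is the effect of hiding the message from the update.

\begin{proposition}[Strict improvement]
\label{prop_strict}
If $\pi$ has full support almost surely and $\be\ne\bm0$, then $\Ds(\be)<\varPhi_\emptyset(\be)\le\varPhi(\be)$ for every center.
\end{proposition}
\begin{proof}
The objective defining $\varPhi_\emptyset$ is continuous and coercive, so it has a minimizer $\bl$. Let $r$ be the smallest price on the path of $\uf$. Then $\E[V_{\bl}(\delta_U)\mid Y]=\pi(\uf)\min\{1,r\}$. Every $w\ne\uf$ has its first flip on that path, so
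\[
T_c(w,\pi)\ge r\pi(\uf)+\pi(w)>r\pi(\uf).
\]
On $\{r<1\}$ it follows that $V_{\bl}(\pi)>r\pi(\uf)$. If this event has positive probability, the upper bound in Theorem~\ref{thm_exact} proves the claim.

Otherwise $r\ge1$ almost surely. This forces $\bl^\top\be>0$ and makes $\uf$ the unique minimizing word. The objective in \eqref{eq_exact} then equals $\varPhi_\emptyset$ at $\bl$. For $0<\theta<1$, the ratio $[V_{\bl}(\pi)-V_{(1-\theta)\bl}(\pi)]/\theta$ lies in $[0,1]$. For almost every observation, it vanishes once $\theta$ is small. By dominated convergence, moving to $(1-\theta)\bl$ lowers the objective by $\theta\bl^\top\be-o(\theta)>0$.
\end{proof}

\subsection{Small Budgets on Polar Codes}
Let $\Lambda_i$ be the min-sum SC LLR at information position $i$. At any source index, the min-sum LLR is the log ratio of the largest likelihoods over continuations beginning with $0$ and with $1$. These maxima ignore later frozen constraints \cite{trifonov}. In the tail there are none to ignore. With $m(v)$ the largest $\pi(u)$ over messages extending $v$, the center $f_i=-\tanh(\Lambda_i/2)$ therefore satisfies
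\begin{equation}
f_i(Y,v)=\frac{m(v1)-m(v0)}{m(v1)+m(v0)},\qquad i>k_0.
\label{eq_maxlog}
\end{equation}

\begin{theorem}[Separation in order]
\label{thm_order}
Fix an AWGN channel and a polar code with nonempty tail. Let min-sum SC be both center and reference, and put $\kappa=\max\{1,N\sigma\}$. If $I$ lies in the tail, then
\begin{equation}
\Ds(\be)\le\tfrac32\kappa^{1/3}\sum_{i\in I}\varepsilon_i^{2/3}.
\label{eq_twothirds}
\end{equation}
If all tail budgets equal $\varepsilon$ and all head budgets vanish, then
\begin{equation}
\Ds(\be)=\Theta(\varepsilon^{2/3}),\qquad
\varPhi(\be)=\Theta(\varepsilon^{1/3})
\label{eq_orders}
\end{equation}
as $\varepsilon\downarrow0$. The implied constants depend on the code and on $\sigma$.
\end{theorem}
\begin{proof}
We first bound the margins. Condition on $U$ and use transmitted prefixes. Each min-sum step combines two independent variables $a,b$ into $b\pm a$ or $\operatorname{sgn}(ab)\min\{|a|,|b|\}$. Suppose their densities are at most $p$. The sum has density at most $p$. The other output equals $a\operatorname{sgn}b$ or $b\operatorname{sgn}a$, so its density is at most $2p$. Channel LLRs have density at most $\sigma/\sqrt{8\pi}$. After $\log_2N$ steps, $\Lambda_i$ has density at most $N\sigma/\sqrt{8\pi}$. Since $2\operatorname{artanh}s\le8s/3$ for $s\le1/2$, every position satisfies
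\begin{equation}
\Prb\bigl(|f_i(Y,U^{i-1})|\le s\bigr)\le2\kappa s,\qquad s>0,
\label{eq_margin}
\end{equation}
the case $s>1/2$ being trivial.

Now let $w$ flip only in the tail. The center follows the larger value of $m$ there, so $\pi(\uf)=m(w^{k_0})$. The difference $m(w^{i-1})-m(w^i)$ is zero at a tail position without a flip. At a flip, \eqref{eq_maxlog} and $m(v0)+m(v1)\le\pi(v)$ bound it by $\pi(w^{i-1})|f_i|$. Telescoping gives
\begin{equation}
\pi(\uf)-\pi(w)\le\sum_{i\in\cF(w)}\pi(w^{i-1})|f_i(Y,w^{i-1})|.
\label{eq_tele}
\end{equation}
Apply this to the minimizer in Proposition~\ref{prop_tree}(ii). Subtract the flip charges, take positive parts, and enlarge the sum to all prefixes. For positive multipliers this yields
\[
\E[\pi(\uf)-V_{\bl}(\pi)]\le\sum_{i\in I}\E(|f_i|-\lambda_if_i^2)_+
\le\sum_{i\in I}\frac{\kappa}{2\lambda_i^2},
\]
where the middle expectations use transmitted prefixes. The last step uses \eqref{eq_margin} and $(x-\lambda x^2)_+\le\ind(x\le1/\lambda)/(4\lambda)$. Choosing $\lambda_i=(\kappa/\varepsilon_i)^{1/3}$ proves \eqref{eq_twothirds}.

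Since $A=S$, we also have $\E Q_{\bl}\le\sum_i2\kappa\lambda_i^{-1/2}$. Take $\lambda_i=\varepsilon^{-2/3}$ in the tail and $\lambda_i\to\infty$ in the head. Then $\varPhi=\mathcal O(\varepsilon^{1/3})$. Appendix~\ref{app_lower} proves both lower bounds.
\end{proof}

In this setting, a small excess-BLER allowance $\alpha$ admits budgets of order $\alpha^{3/2}$, whereas the moment bound certifies only order $\alpha^3$. If $b$-bit weights produce budgets proportional to $4^{-b}$, the required precision is asymptotically halved. The tail contains every information position of a single-parity-check code, and $30$ of the $64$ positions of the length-$128$ code in \cite{zhu}.

\section{Certification from Candidate Lists}
\label{sec_list}
\subsection{Revealing Only Unlisted Messages}
The posterior in \eqref{eq_exact} has $2^K$ entries. To avoid it, let $\cL(Y)$ be any set of messages and let $\eta=\Prb(U\notin\cL(Y))$. On a frame with known message, define
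\begin{equation}
\mu_\cL=\begin{cases}\pi|_\cL/\pi(\cL),&U\in\cL(Y),\\ \delta_U,&U\notin\cL(Y).\end{cases}
\end{equation}
The unknown normalizing constant in \eqref{eq_post} cancels, so only the likelihoods of listed words are needed. Set
\begin{equation}
\begin{aligned}
X^\cL_{\bl}&=\mu_\cL(\usc)-V_{\bl}(\mu_\cL)\in[-1,1],\\
\varPhi_\cL(\be)&=\min_{\bl\in\mathbb R_+^I}\{\bl^\top\be+\E X^\cL_{\bl}\}.
\end{aligned}
\label{eq_listloss}
\end{equation}
The empty list gives \eqref{eq_genie}, and the full list gives \eqref{eq_exact}.

\begin{theorem}[List certificate]
\label{thm_list}
Suppose $|\cL(Y)|\le L$, with $L\ge1$. Given the listed likelihoods, $V_{\bl}(\mu_\cL)$ requires at most $KL$ predictor evaluations and $\mathcal O(KL)$ further operations. For every law,
\begin{equation}
\Ds(\be)\le\varPhi_\cL(\be)\le\varPhi_\emptyset(\be)\le\varPhi(\be).
\end{equation}
If $Y$ is atomless, then for all centers and budgets,
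\begin{equation}
\varPhi_\cL(\be)-\Ds(\be)\le\omega(\eta):=\eta\min\{L+1,\ln(e/\eta)\},
\label{eq_gap}
\end{equation}
where $\omega(0)=0$.
\end{theorem}
\begin{proof}
Nodes of zero mass have value zero in \eqref{eq_rec}, and at most $KL$ internal nodes have positive mass. This proves the cost.

We have $\E[\mu_\cL\mid Y]=\pi$. For any prices determined by $Y$, homogeneity gives
\[
\E[V_c(\mu_\cL)\mid Y]=V_c(\pi|_\cL)+\sum_{u\notin\cL}\pi(u)V_c(\delta_u).
\]
Superadditivity then implies
\begin{equation}
\E V_c(\delta_U)\le\E V_c(\mu_\cL)\le\E V_c(\pi).
\label{eq_sandwich}
\end{equation}
Together with Theorem~\ref{thm_exact} and \eqref{eq_chain}, this proves the ordering.

Appendix~\ref{app_stable} shows that $V_c(\pi)-V_c(\pi|_\cL)\le\omega(1-\pi(\cL))$. The function $\omega$ is concave, so
\begin{equation}
\E V_c(\pi)-\E V_c(\mu_\cL)\le\omega(\eta).
\label{eq_loss}
\end{equation}
Evaluating \eqref{eq_listloss} at a minimizer of \eqref{eq_exact} proves \eqref{eq_gap}.
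\end{proof}

The bound \eqref{eq_gap} does not depend on $K$ or on the multipliers. Appendix~\ref{app_stable} gives a joint law, not arising from a polar code, on which it is attained up to a constant factor.

The theorem also limits what any refinement can gain. A list containing only the ML word has $\mu_\cL=\delta_U$ and $\eta=P^{\rm ML}$. If all budgets are positive, then $Q_{\bl}-X^\emptyset_{\bl}\le S(1-A)$. For atomless laws and positive budgets, therefore,
\[
\varPhi(\be)-\Ds(\be)\le2P^{\rm ML}+\Prb(S=1,A=0).
\]
The improvement thus concerns allowances comparable to or below the BLER itself.

\subsection{Held-Out Assessment}
Take $M\ge2$ independent frames, independent of the design of the center and the list. Let $\widehat F(\bl)$ be $\bl^\top\be$ plus the sample mean of $X^\cL_{\bl}$. With $\hat s_{\bl}^2$ its unbiased sample variance, put
\[
\rho_{\bl}=\sqrt{\frac{2\hat s_{\bl}^2\ln(4/\delta)}{M}}+\frac{14\ln(4/\delta)}{3(M-1)}.
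\]

\begin{proposition}[Two-sided certificate]
\label{prop_sample}
Let $Y$ be atomless, and choose $\bl^0$ independently of these frames. With probability at least $1-\delta$,
\[
\inf_{\bl}\{\widehat F(\bl)-\rho_{\bl}\}-\omega(\eta)
\le\Ds(\be)\le\widehat F(\bl^0)+\rho_{\bl^0}.
\]
\end{proposition}
\begin{proof}
For a fixed $\bl$, the empirical Bernstein inequality \cite[Thm.~4]{maurer}, rescaled to $[-1,1]$, bounds each one-sided deviation of the sample mean by $\rho_{\bl}$ with failure probability $\delta/2$. Apply one side at $\bl^0$ and the other at a population minimizer of \eqref{eq_listloss}. Theorem~\ref{thm_list} completes the proof.
\end{proof}

Using a population minimizer for the lower limit follows \cite{mak}. That limit can show that a budget vector really violates an allowance. It requires an upper bound on $\eta$, with its own confidence allocation if estimated. The upper limit needs no knowledge of $\eta$.

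\subsection{Local Model Choices}
Let $\mathcal G_i$ be a finite set of implementations containing $f_i$. The shared loss of \cite[Eq.~(27)]{zhu} is $D-S$, where $D$ indicates that some implementation errs on a transmitted prefix. Let $\varDelta^{\rm sw}$ be the largest excess BLER when the implementation used at each position may depend on the observation. This class includes all fixed combinations. Set $c(v)=0$ if some implementation disagrees with the center at $(Y,v)$, and $c(v)=1$ otherwise.

\begin{proposition}[Tighter shared loss]
\label{prop_library}
For every law and every list of size at most $L$,
\begin{equation}
\varDelta^{\rm sw}\le\E[\mu_\cL(\usc)-V_c(\mu_\cL)]\le\E[D-S].
\label{eq_library}
\end{equation}
The middle term exceeds $\varDelta^{\rm sw}$ by at most $\omega(\eta)$.
\end{proposition}
\begin{proof}
A word is reachable exactly when all its flips have price zero. By Proposition~\ref{prop_tree}(ii), $V_c(\pi)$ is the smallest posterior of a reachable word. Hence $\varDelta^{\rm sw}=\E[\pi(\usc)-V_c(\pi)]$. Part (iii) gives $V_c(\delta_U)=1-D$. Now apply \eqref{eq_sandwich} and \eqref{eq_loss}.
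\end{proof}

Here too the order can change. In the setting of Theorem~\ref{thm_order}, take $\mathcal G_i=\{f_i,f_i-d,f_i+d\}$ in the tail and $\{f_i\}$ in the head. Then \eqref{eq_margin} and \eqref{eq_tele} give $\varDelta^{\rm sw}\le2\kappa Kd^2$. Appendix~\ref{app_lower} gives $\E[D-S]=\Omega(d)$ as $d\downarrow0$.

\section{Implementation Cost}
\label{sec_cost}
For polar codes, it is enough to list heads. Let $\mathcal H(Y)$ contain at most $L$ prefixes of length $k_0$, for example the SCL survivors at source index $t$. Let $\cL(Y)$ contain all their extensions. This list may be exponentially large, but its tree can be pruned.

\begin{proposition}[Pruned evaluation]
\label{prop_prune}
Consider a polar code with posterior \eqref{eq_post}, and let $\mathcal H(Y)$ and $\usc$ be given. There is a frame loss in $[-1,1]$ that uses $\mathcal O(LN\log N)$ arithmetic operations and at most $K(L+1)$ predictor evaluations. Its substitution in \eqref{eq_listloss} gives a bound $\overline\varPhi$ satisfying
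\begin{equation}
\varPhi_\cL\le\overline\varPhi\le\min\{\varPhi,\ \varPhi_\cL+P^{\rm ML}/L\}.
\label{eq_prune}
\end{equation}
Suppose also that $Y$ is atomless and that either $\mathcal H$ contains all heads, or $I$ lies in the tail and $\mathcal H$ contains the head of $\uf$. Then $\varPhi_\cL=\Ds$, and $\overline\varPhi+P^{\rm SC}$ is within a factor $1+1/L$ of the worst-case BLER.
\end{proposition}
\begin{proof}
If $U\notin\cL$, use \eqref{eq_genie}. Otherwise write $\mu=\mu_\cL$. No frozen bit remains after the head. Thus the mass of a listed prefix of length at least $k_0$ is proportional to its sum-product SC path probability. Masses of shorter prefixes are sums over listed heads.

At each depth, retain the $L$ heaviest children of retained nodes, together with the node on the path of $\uf$. All head nodes of positive mass survive. The path management of \cite{tal} computes the required masses in $\mathcal O(LN\log N)$ operations. Give each discarded child the value zero and run \eqref{eq_rec}. Call the result $\underline V$, and use the loss $\mu(\usc)-\underline V$.

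Let $\beta$ be the largest discarded mass. Raising all terminal values by at most $\beta$ raises the root value by at most $\beta$, so $\underline V\le V_{\bl}(\mu)\le\underline V+\beta$. A discarded node has $L$ other nodes of at least its mass at the same depth. At most one of these $L+1$ nodes contains a given mode of $\mu$. Hence $L\beta\le1-\max_u\mu(u)$. Since $\E[\mu_\cL\mid Y]=\pi$, we have $\E[1-\max_u\mu_\cL(u)]\le P^{\rm ML}$. This proves both comparisons with $\varPhi_\cL$.

Every route in the pruned tree either reaches $\uf$ or pays for a flip on its path. Thus $\underline V\ge\sum_u\mu(u)V_{\bl}(\delta_u)$, which gives $\overline\varPhi\le\varPhi_\emptyset\le\varPhi$.

If all heads are listed, then $\mu_\cL=\pi$. If $I$ lies in the tail, both $V_{\bl}(\pi)$ and $V_{\bl}(\pi|_\cL)$ are determined by the subtree under the head of $\uf$. They coincide when that head is listed, and the second inequality in \eqref{eq_sandwich} becomes an equality. In either case $\varPhi_\cL=\Ds$. Finally, the worst-case BLER $\Ds+P^{\rm SC}$ is at least $P^{\rm ML}$.
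\end{proof}

For general budgets and atomless laws, \eqref{eq_gap} and \eqref{eq_prune} give
\[
0\le\overline\varPhi-\Ds\le\eta\ln(e/\eta)+P^{\rm ML}/L,
\]
where $\eta$ is the probability that the transmitted head is not listed. The retained tree does not depend on $\bl$. After one inference pass, each new multiplier vector costs $\mathcal O(KL)$ operations per frame.

\section{Conclusion}
\label{sec_conclusion}
For atomless observation laws, the worst BLER allowed by position-wise mean-squared budgets is given exactly by a priced decoding tree. The earlier moment bound is a relaxation in which the message is revealed, and it can have the wrong order even for min-sum SC. Revealing only unlisted messages gives computable bounds with a controlled gap.

Exactness refers to the budget class \eqref{eq_budget}. Updates of a fixed architecture may form a smaller class. The exponent $2/3$ is proved for the min-sum center with tail budgets and is not asserted for arbitrary trained networks. For general budgets, polynomial-cost accuracy depends on the list miss probability. No simulations are reported, so the size of the gain for particular trained decoders remains to be measured.

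\appendices
\section{Attainment of the Tree Bound}
\label{app_dual}
Let $\mathcal W$ be the set of measurable maps $y\mapsto w(y)$ with $\cF(w)\subseteq I$ everywhere. With $b_i$ from \eqref{eq_b}, define
\[
\mathcal R=\bigl\{\bigl(\E\pi(w),(b_i(w))_{i\in I}\bigr):w\in\mathcal W\bigr\}.
\]
Each point is the expectation of a bounded vector $Z_w(Y)$.

This set is convex. For $w,w'\in\mathcal W$, the vector measure $B\mapsto\E[(Z_w-Z_{w'})\ind(Y\in B)]$ is atomless and finite dimensional. Lyapunov's theorem states that its range is convex \cite[Thm.~5.5]{rudin}. For $\theta\in[0,1]$, some set $B$ therefore carries exactly $\theta$ times its total. Using $w$ on $B$ and $w'$ elsewhere realizes the corresponding convex combination.

The center gives a point of $\mathcal R$ with $\bm b=\bm0$, which satisfies every constraint indexed by $I$ strictly. Lagrange duality under this Slater condition \cite[Sec.~8.6]{luenberger} supplies $\bl\in\mathbb R_+^I$ with
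\begin{align*}
p^\star&:=\inf\{p:(p,\bm b)\in\mathcal R,\ \bm b\le\be\}\\
&=\inf_{(p,\bm b)\in\mathcal R}\{p+\bl^\top(\bm b-\be)\}
=\E V_{\bl}(\pi)-\bl^\top\be.
\end{align*}
The last equality follows by minimizing at each observation. The minimizer in Proposition~\ref{prop_tree}(ii) is measurable and belongs to $\mathcal W$. Mixing with the center shows that $p^\star$ is also approached by maps with $b_i(w)<\varepsilon_i$ for all $i\in I$.

Fix such a map and $0<\tau\le1$. Set $g_i(y,v)=\tau(2w_i(y)-1)$ when $v=w^{i-1}(y)$ and $i\in\cF(w(y))$. Set $g_i=f_i$ at all other inputs. Induction on $i$ gives $\hat u^g=w$. At a modified input, $(g_i-f_i)^2=(|f_i|+\tau)^2\le f_i^2+3\tau$. By \eqref{eq_expand}, the budget used at $i\in I$ is at most $b_i(w)+3\tau$, which is below $\varepsilon_i$ for small $\tau$. Other positions are unchanged. Hence $\Ds\ge1-P^{\rm SC}-p^\star$, proving \eqref{eq_exact}.

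For the network statement, add a small multiple of $\ind(g_i\ge0)$ to each $g_i$ with $i\in I$. This preserves decisions and strict feasibility and makes $g_i$ nowhere zero. One-hidden-layer networks with biases and a bounded nonconstant activation are dense in $L^2$ of any finite measure on Euclidean space \cite{hornik}. The activation $(x+1)_+-(x)_+$ is a difference of two rectified units. Thus rectified networks approximate $g_i$ in mean square on transmitted prefixes. Close approximants are admissible, and their decisions on those prefixes converge in probability. A bank decodes correctly exactly when all these decisions are correct, so the BLERs converge.

\section{Lower Bounds for Small Budgets}
\label{app_lower}
\emph{A boundary between two outputs.}
Let $\mathcal C$ be the span of rows $t+1,\ldots,N$ of $\mathbf G_N$. It consists of the codewords with zero head and contains the all-zero and all-one words. We first find an open convex set $O$ of LLR vectors on which the center returns a most likely word of $\mathcal C$, but no single word is most likely throughout. If $t=0$, take $O=\mathbb R^N$.

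If $t\ge1$, let $z$ be row $t$ of $\mathbf G_N$, and let $O$ be the open orthant with hard decisions $z$. On $O$, the vector $z$ is the unique most likely element of $\{0,1\}^N$. Its source vector vanishes before index $t$. By the continuation property of min-sum LLRs, all head decisions are zero. By \eqref{eq_maxlog}, the output is then a most likely word of $\mathcal C$. Now $z\notin\mathcal C$, so any $x\in\mathcal C$ differs from $z$ at some coordinate $k$. At points of $O$ with $|\ell_k|>\sum_{k'\ne k}|\ell_{k'}|$, the constant word that agrees with $z$ at $k$ is more likely than $x$. This proves the claim about $O$.

Three distinct binary vectors are never collinear. Three-way likelihood ties therefore lie in finitely many subspaces of codimension two. Removing these leaves a connected dense subset of $O$. If the most likely word of $\mathcal C$ were unique at every remaining point, it would be locally constant and hence constant. By continuity it would be most likely throughout $O$, a contradiction. Thus some $\ell^0\in O$ has exactly two most likely words in $\mathcal C$. Let $w,w'$ be their messages and $j>k_0$ their first differing position.

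On a small ball $B\subset O$ centered at $\ell^0$, these two words are more likely than all others in $\mathcal C$. The function $\psi(\ell)=\ln[\pi(w)/\pi(w')]$ is a nonzero linear form that vanishes at $\ell^0$. Put
\[
B_s=\{\ell\in B:0<\psi(\ell)<s\}.
\]
On $B_s$, \eqref{eq_maxlog} gives
\[
\uf=w,\quad \cF(w')=\{j\},\quad |f_j(\ell,w^{j-1})|<s/2.
\]
The density of $Y$ and the posterior $\pi(w)$ are continuous and positive. Consequently $\Prb(Y\in B_s)$, $\Prb(Y\in B_s\setminus B_{s/2})$ and $p_s=\Prb(Y\in B_s,U=w)$ are all $\Theta(s)$. Choose $s=a\varepsilon^{1/3}$, with $a>0$ small enough that $s^2\Prb(Y\in B_s)/4<\varepsilon$ for all small $\varepsilon$.

\emph{The exact worst case.}
Output $w'$ on $B_s$ and follow the center elsewhere. This map has $b_j<\varepsilon$ and no other flips, so Appendix~\ref{app_dual} realizes it by an admissible bank. Therefore
\[
\Ds\ge\E\bigl[\pi(w)(1-e^{-\psi})\ind(Y\in B_s)\bigr]=\Omega(s^2)=\Omega(\varepsilon^{2/3}).
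\]

\emph{The moment bound.}
On $\{Y\in B_s,U=w\}$ we have $A=S=0$. For every $\bl\ge\bm0$,
\[
\bl^\top\be+\E Q_{\bl}\ge\lambda_j\varepsilon+p_s(1-\lambda_js^2/4)\ge p_s.
\]
Hence $\varPhi=\Omega(\varepsilon^{1/3})$, which completes \eqref{eq_orders}.

\emph{The shared loss.}
For the implementations following Proposition~\ref{prop_library}, $D\ge S$ always. On $\{Y\in B_d,U=w\}$, we have $S=0$ and one of $f_j\pm d$ errs. Thus $\E[D-S]\ge p_d=\Omega(d)$.

\section{Stability Under Missing Mass}
\label{app_stable}
Let $\mu$ and $\nu$ be nonnegative measures with total masses $1-q$ and $q$. Suppose $|\operatorname{supp}\mu|\le L$. We prove
\begin{equation}
V_c(\mu+\nu)-V_c(\mu)\le\omega(q).
\end{equation}
The case $q=0$ is trivial. For $q>0$, take the minimizer $w$ for $\mu$ in Proposition~\ref{prop_tree}(ii). It has at most $L$ flips, each of price below one. Hence $T_c(w,\nu)\le(L+1)q$, which gives the first term of $\omega$.

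For the second term, put $\phi(x)=q[1+\ln(1+x/q)]$ and $G(v)=R_{\mu+\nu}(v)-R_\mu(v)$. We show by induction from the leaves that $G(v)\le\phi(\mu(v))$. At a leaf, $G(v)=\nu(v)\le q$. At an internal node, write $x=\mu(v)$, $x^\pm=\mu(v^\pm)$ and $c=c(v)$. If $R_\mu(v)=R_\mu(v^+)$, then $G(v)\le G(v^+)\le\phi(x)$.

Otherwise $R_\mu(v)=cx+R_\mu(v^-)$. The two choices in \eqref{eq_rec} for $\mu+\nu$ give
\[
G(v)\le cq+\phi(x^-),\qquad G(v)\le x^++q-cx.
\]
Average these with weights $x/(x+q)$ and $q/(x+q)$. The price cancels. Since $\phi(x^-)\ge q$,
\begin{align*}
G(v)&\le\phi(x^-)+\frac{qx^+}{x+q}\\
&\le\phi(x^-)+q\ln\frac{x+q}{x^-+q}=\phi(x).
\end{align*}
At the root, $\phi(1-q)=q\ln(e/q)$, as required.

\emph{Tightness of \eqref{eq_gap}.}
Let $Y$ be atomless and independent of $U$. Here $1^k0^{K-k}$ denotes $k$ ones followed by zeros. Give this word probability $2^{-k-1}$ for $0\le k<K$, and list these $L=K$ words. The remaining mass $\eta=2^{-K}$ lies on $1^K$. Let $f_i=-1/\sqrt8$ on the all-one prefix and $f_i=-1$ elsewhere. Take $\varepsilon_{k+1}=(2^{-k}-\eta)/8$.

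For every $\bl$, we have $T_c(1^K,\pi|_\cL)=\bl^\top\be$ and $V_{\bl}(\delta_{1^K})=0$. Hence $\varPhi_\cL\ge1-P^{\rm SC}$. Now set all multipliers to one. By Proposition~\ref{prop_tree}(ii), only the words $1^k0^{K-k}$ with $0\le k\le K$ matter for $V_{\bl}(\pi)$. Each costs at least $(1-2^{-k})/4+2^{-k-1}\ge1/4$. Also $\sum_i\varepsilon_i\le1/4-K\eta/8$. Theorem~\ref{thm_exact} gives $\Ds\le1-P^{\rm SC}-K\eta/8$, so
\[
\varPhi_\cL-\Ds\ge\tfrac18L\eta=\tfrac18\eta\log_2(1/\eta).
\]

\end{document}
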